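\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}
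\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\sgn}{sgn}

\title{Polynomial-cost training of the deep Kolmogorov method\\ for sums of a fixed number of ridge functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deep Kolmogorov method approximates the solution of a heat equation on $[0,T]\times\R^d$ by regression on random space-time points. We give a full error analysis, training included, for terminal conditions that are sums of a fixed number $r$ of ridge functions. Their directions are arbitrary, and their profiles need only be measurable and obey a given polynomial growth bound. We use Gaussian sample points and a shallow ReLU network with a factorized first layer, trained layer by layer with stochastic gradient descent. For every $S<T$, mean squared error $\eps$ on $[0,S]$ is reached with probability $1-\eps$ at a cost that is polynomial in both $d$ and $1/\eps$, uniformly over the class. The proof rests on a unique continuation estimate, which applies because time and space are sampled independently. In the statistical query model this independence matters: with data along Brownian paths, or at time zero only, no polynomial bound holds even for $r=1$. In the same model the exponent of $d$ must grow linearly in $r$, and one orthonormalization step gives our scheme an exponent of that order.
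\end{abstract}

\tableofcontents

\section{Introduction}

Deep learning methods for partial differential equations (PDEs) are meant for problems of high dimension. The central question about them is therefore whether the whole algorithm, including its training, reaches accuracy $\eps$ in dimension $d$ at a cost polynomial in $d$ and $1/\eps$. A natural test case is the deep Kolmogorov method (DKM). It was proposed in \cite{BBGJJ} for the solution at one fixed time, and it is also used on whole space-time regions \cite{BDG,CDGJP}.

C\^impean, Do, Gonon, Jentzen, and Popescu \cite[Theorem 1.2]{CDGJP} bound the mean squared error of the space-time DKM for heat PDEs by three terms. These are a sampling error, an approximation error with rate $2/(d+5)$ in the width of the network, and the optimization error. The second term suffers from the curse of dimensionality and the third is left unestimated. The authors name a full error analysis as the basic open problem of the area.

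We give such an analysis, at polynomial cost, for terminal conditions of the form
\begin{equation}\label{eq:ridge}
g(x)=\psi_1(\ip{v_1}{x})+\dots+\psi_r(\ip{v_r}{x})
\end{equation}
with $r$ fixed. Examples are portfolios of $r$ basket options with arbitrary payoffs and shallow networks with $r$ neurons and arbitrary activations. The algorithm knows neither the $\psi_i$ nor the $v_i$. We assume no smoothness or non-degeneracy of the $\psi_i$ and no separation of the $v_i$.

The result depends on a particular feature of the loss function in \cite{CDGJP}: its time points and space points are drawn independently. Let $r=1$, write the solution as $U(t,\ip{v_1}{x})$, and let $Z$ be standard normal. Gradient methods detect $v_1$ through the Hermite coefficients $h_k(t)=\E[\partial_y^kU(t,Z)]$, and using the $k$th one costs a power of $d$ that grows with $k$. At one given time, any finite number of these coefficients may vanish. However, the heat equation gives $h_{k+2}=-2h_k'$, so $h_1$ and $h_2$ on a time interval determine all the higher ones. If the space point follows a Brownian path instead, the corresponding coefficients are constant in time and nothing is gained.

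Our results have the following restrictions. The sample points are Gaussian, whereas \cite[Theorem 1.2]{CDGJP} uses a bounded domain. The first layer is factorized, the layers are trained one after the other, and each step uses fresh samples. Training takes place on all of $[0,T]$, but the error is measured on $[0,S]$ with $S<T$. The exponents depend on $r$ and have not been optimized.

\subsection{Artificial neural networks (ANNs) and terminal conditions}

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\gamma_d$ for the standard normal distribution on $\R^d$. The monic Hermite polynomials orthogonal under $\gamma_1$ are denoted by $\He_k$.

\begin{definition}[ANNs]\label{def:ann}
Let $d,r,\ell\in\N$ and $\omega_1,\dots,\omega_\ell\in\R^{2r+2}$. For $A\in\R^{2r\times d}$ and $a\in\R^\ell$ let
\begin{equation}
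\cN_{A,a}(t,x)=\sum_{k=1}^{\ell}a_k\max\{\ip{\omega_k}{(t,Ax,1)},0\},\qquad (t,x)\in\R\times\R^d .
\end{equation}
\end{definition}

This is a ReLU ANN with one hidden layer of width $\ell$. Its spatial weights are the product of an $\ell\times 2r$ matrix and the linear input layer $A$.

\begin{definition}[Terminal conditions and error]\label{def:class}
Let $0<S<T$, $d,r\in\N$, and $q\in[1,\infty)$. We denote by $\cG(d,r,q)$ the set of functions \eqref{eq:ridge} with unit vectors $v_i\in\R^d$ and Borel functions $\psi_i$ satisfying $|\psi_i(y)|\le q(1+|y|)^q$ for all $y\in\R$. For such $g$, for $t\le T$, and for measurable $f$ let
\begin{equation}
u_g(t,x)=\int g(x+\sqrt{T-t}\,z)\,\gamma_d(\mathrm dz),\qquad
\Err_g(f)=\int_0^S\!\!\int|u_g(t,x)-f(t,x)|^2\,\gamma_d(\mathrm dx)\dd t .
\end{equation}
\end{definition}

The function $u_g$ solves $\partial_tu+\frac12\Delta_xu=0$ for $t<T$ with terminal condition $g$.

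\subsection{Full error analysis for the deep Kolmogorov method}

The next setting describes the algorithm. The loss function \eqref{eq:loss} is that of \cite{CDGJP} with Gaussian space points.

\begin{setting}\label{setting}
Let $T\in(0,\infty)$, $q\in[1,\infty)$, $d,r,\ell,M_1,M_2,N\in\N$, $\rho\in(0,1)$, and $g\in\cG(d,r,q)$. Let the following random objects be independent:
\begin{itemize}
\item matrices $B,B'\in\R^{r\times d}$ with independent centered normal entries of variance $1/d$, a vector $a_0\in\R^\ell$ with independent centered normal entries of variance $1/\ell$, and standard normal vectors $\omega_1,\dots,\omega_\ell\in\R^{2r+2}$;
\item for $n\in\N_0$ and $m,i\in\N$, uniform points $\bT_{n,m}\in[0,T]$, standard normal vectors $\bX_{n,m}\in\R^d$, and standard Brownian motions $W^{n,m,i}$ in $\R^d$.
\end{itemize}
Let
\begin{equation}\label{eq:loss}
\bF_n(A,a)=\frac1{M_1}\sum_{m=1}^{M_1}\bigl|\cN_{A,a}(\bT_{n,m},\bX_{n,m})-\bY_{n,m}\bigr|^2,\qquad
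\bY_{n,m}=\frac1{M_2}\sum_{i=1}^{M_2}g\bigl(\bX_{n,m}+W^{n,m,i}_{T-\bT_{n,m}}\bigr),
\end{equation}
\begin{equation}\label{eq:step1}
A_0=\begin{pmatrix}B\\ \rho^3B'\end{pmatrix},\qquad A_1=A_0-\rho^2\,\nabla_A\bF_0(A_0,a_0).
\end{equation}
In the \emph{plain scheme} let $\bA=A_1$. In the \emph{orthonormalized scheme} let $\bA=(A_1A_1^\top)^{-1/2}A_1$ if $A_1$ has rank $2r$, and let $\bA=A_1$ otherwise. In both schemes let
\begin{equation}\label{eq:step2}
a_n=a_{n-1}-N^{-2/3}\,\nabla_a\bF_n(\bA,a_{n-1})\quad(1\le n\le N),\qquad \bar a=\frac1N\sum_{n=0}^{N-1}a_n .
\end{equation}
\end{setting}

Thus one step of stochastic gradient descent (SGD) for the input layer is followed by averaged SGD for the output layer. The $\omega_k$ keep their initial values. The gradient in \eqref{eq:step1} exists almost surely.

\begin{theorem}\label{thm:main}
Let $0<S<T$, $q\in[1,\infty)$, and $r\in\N$, and consider either scheme of Setting~\ref{setting}. Then there exists $c\in(0,\infty)$ with the following property. For all integers $d\ge2r$ and all $\eps\in(0,\frac12]$ there exist $\ell,M_1,N\in\N$ and $\rho\in(0,1)$ with
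\begin{equation}\label{eq:poly}
\max\{\ell,M_1,N,\rho^{-1}\}\le(d/\eps)^c
\end{equation}
such that for all $g\in\cG(d,r,q)$ and all $M_2\in\N$ it holds that
\begin{equation}\label{eq:main}
\P\bigl(\Err_g(\cN_{\bA,\bar a})\le\eps\bigr)\ge1-\eps .
\end{equation}
For the orthonormalized scheme one can require in addition that $\max\{\ell,M_1,N\}\le d^{24r}\eps^{-c}$.
\end{theorem}

No optimization error appears in \eqref{eq:main}, and the hyperparameters do not depend on $g$. For fixed $r$ the algorithm uses $O(NM_1(\ell+M_2d))$ arithmetic operations, random numbers, and evaluations of $g$. Since $M_2=1$ is allowed, its total cost is polynomial in $d$ and $1/\eps$. An approximation of $u_g(0,\cdot)$ is obtained by averaging over a short time interval (Corollary~\ref{cor:zero}).

\subsection{Lower bounds for other sampling schemes and for frozen features}

We compare sampling schemes in the statistical query (SQ) model of Kearns \cite{Kearns}.

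\begin{definition}[SQ algorithms]\label{def:sq}
Let $\bT$ be uniform on $[0,T]$, let $\bX\sim\gamma_d$, and let $W$ be a standard Brownian motion in $\R^d$, all independent. We call
\[
\bigl(\bT,\bX,g(\bX+W_{T-\bT})\bigr)\ \text{ \emph{space-time data}}\qquad\text{and}\qquad
\bigl((\bX+W_t)_{t\in[0,T]},g(\bX+W_T)\bigr)\ \text{ \emph{path data}}.
\]
An \emph{SQ algorithm} with $Q$ queries and tolerance $\tau$ chooses $Q$ measurable $[-1,1]$-valued functions of the data, adaptively and possibly at random. For each one it receives the expectation up to an error of at most $\tau$. It then outputs a function $f$. It \emph{solves} a class to accuracy $\eps$ if $\Err_g(f)\le\eps$ with probability at least $2/3$, for every $g$ in the class and every admissible way of answering. Its \emph{complexity} is $Q/\tau^2$.
\end{definition}

\begin{theorem}\label{thm:sq}
Let $0<S<T$. Then there exists $K\in(1,\infty)$ such that the following statements hold.
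\begin{enumerate}[(i)]
\item\label{it:upper} For all $q\in[1,\infty)$ and $r\in\N$ there exists $c$ such that for all $d\ge2r$ and $\eps\in(0,\frac12]$ some SQ algorithm of complexity at most $(d/\eps)^c$ solves $\cG(d,r,q)$ to accuracy $\eps$ from space-time data.
\item\label{it:path} For every $k\in\N$ and all sufficiently large $d$, every SQ algorithm that solves $\cG(d,1,1)$ to accuracy $K^{-k}$ from path data has complexity at least $d^{k/3}/4$. This remains true if $\Err_g(f)$ is replaced by $\|u_g(0,\cdot)-f\|_{L^2(\gamma_d)}^2$.
\item\label{it:linear} Let $k\in\N$ and let $d$ be sufficiently large. Let $\mathcal H$ be a random linear subspace of $L^2([0,S]\times\R^d,\mathrm dt\otimes\gamma_d)$ of dimension at most $m$ such that $\P(\min_{f\in\mathcal H}\Err_g(f)\le K^{-k})\ge2/3$ for every $g\in\cG(d,1,1)$. Then $m\ge d^{k/3}/4$.
\item\label{it:rank} For every odd $r$ there exists $\eps>0$ such that for all sufficiently large $d$ every SQ algorithm that solves $\cG(d,r,1)$ to accuracy $\eps$ from space-time data has complexity at least $d^{r/3}/4$.
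\end{enumerate}
\end{theorem}

Taking $k>3c$ in \ref{it:path} rules out every bound $(d/\eps)^c$ for path data. For the heat equation with standard normal starting points, the losses of the fixed-time DKM \cite{BBGJJ}, the deep BSDE method \cite{EHJ}, and the deep splitting method \cite{BBCJN} are expectations of functions of path data. In this sense \ref{it:upper} and \ref{it:path} separate the space-time DKM from these methods. Item \ref{it:linear} shows that no choice of frozen features can give Theorem~\ref{thm:main}. Item \ref{it:rank} shows that SQ algorithms cannot avoid an exponent of $d$ that is linear in $r$.

The SQ bounds apply to gradient methods whose success is required under arbitrary small errors in the expected gradients. They are not lower bounds for SGD in exact arithmetic (see \cite{BS} for this distinction). Nor do they concern methods, such as plain Monte Carlo, whose output calls $g$.

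\subsection{Literature review}

ANNs of polynomial size approximate solutions of heat and Black--Scholes PDEs whenever the terminal condition has such approximations \cite{GHJW,GGJKS}, and empirical risk minimizers then need only polynomially many samples \cite{BGJ,BDG}. These results do not say how to find the minimizers. Analyses that include the optimization in fixed dimension are surveyed in \cite{JWYZ}, and convergence of training in the wide network limit is proved in \cite{SSC}.

The closest PDE result is due to Gonon \cite{Gonon}, who gives a full error analysis with polynomial bounds for random feature networks and sufficiently non-degenerate Black--Scholes type PDEs. Its approximation bound is proportional to the $L^1(\R^d)$ norm of the terminal condition, which is infinite for nonzero ridge functions when $d\ge2$. By Theorem~\ref{thm:sq}\ref{it:linear}, random features cannot cover our class at polynomial cost.

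In learning theory, the cost of learning ridge functions from Gaussian inputs is governed by the information exponent \cite{BAGJ} or the generative exponent \cite{DPLB} of the profile, and both can be arbitrarily large. The guarantees in \cite{BBSS}, and those in \cite{OSSW} for sums with nearly orthogonal directions, have powers of $d$ that depend on the information exponent. We borrow the protocol of one gradient step followed by training of the output layer from \cite{DLS,BESWWY}, and a shared linear input layer appears in \cite{BBSS}. The result of \cite{DLS} concerns polynomial targets with a non-degenerate expected Hessian.

Two earlier ideas are especially close to ours. Cornacchia, Mikulincer, and Mossel \cite{CMM} use analyticity to show that a random shift of the inputs removes the dependence on the information exponent for one ridge function. Their constants depend on the profile, and they leave the Gaussian case with several directions open. Diakonikolas and Kane \cite{DK}, improving on \cite{CDGKM}, learn sums of $r$ bias-free ReLU neurons by a moment method in time $(dr/\eps)^{O(r)}$, by expressing high moments through the first $O(r)$ ones. Lemma~\ref{lem:rec} is a relative of their recursion in which time derivatives replace knowledge of the activation. To our knowledge, Theorem~\ref{thm:main} is the first bound for a trained neural PDE solver that is polynomial in $d$ and $1/\eps$ on a class for which frozen features provably fail.

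The lower bounds adapt known arguments. They use almost orthogonal families as in \cite{Sz}, sign-valued functions with vanishing moments as in \cite{DKZ}, and the alternating planar construction of \cite{DKKZ}. Bounds like \ref{it:linear} go back to \cite{Barron}.

\subsection{Structure of this article}

Section~\ref{sec:pde} contains a priori estimates and the unique continuation estimate. Section~\ref{sec:ann} treats ANN approximation in the $2r+1$ variables $(t,Ax)$. Section~\ref{sec:dkm} analyzes both stages of training and proves Theorem~\ref{thm:main} and Theorem~\ref{thm:sq}\ref{it:upper}. Section~\ref{sec:lower} proves the lower bounds.

In Sections~\ref{sec:pde}--\ref{sec:dkm} we fix $T,S,q,r$. We let $d\in\N$, $g\in\cG(d,r,q)$, and $\eps\in(0,\frac12]$ be arbitrary, and we write $u=u_g$ and $V=\operatorname{span}\{v_1,\dots,v_r\}$. The pair $(\bT,\bX)$ is as in Definition~\ref{def:sq} and has law $\mu$. Unless stated otherwise, constants depend only on $T,S,q,r$. The constant $C\ge1$ may change from one occurrence to the next, and a letter subscript indicates a further dependence. Numbered constants are fixed. If $\Lambda\ge2$, we absorb constant factors into $\Lambda^C$.

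\section{A priori estimates and unique continuation for heat PDEs}\label{sec:pde}

The goal of this section is Proposition~\ref{prop:uc}. It says that a directional derivative of $u$ is small whenever its Hermite coefficients of order less than $2r$ are small on a time interval.

\subsection{A priori estimates for ridge solutions}

Let $Z\sim\gamma_1$ and $U_i(t,y)=\E[\psi_i(y+\sqrt{T-t}\,Z)]$, so that $u(t,x)=\sum_iU_i(t,\ip{v_i}{x})$. For $t\in[0,T)$ and $k\in\N_0$ let $h_{i,k}(t)=\E[\partial_y^kU_i(t,Z)]$.

\begin{lemma}\label{lem:apriori}
For all $i\le r$ and $j,k\in\N_0$ the following statements hold.
\begin{enumerate}[(i)]
\item\label{ap:1} For $t\in[-1,T)$ and $y\in\R$ we have $|\partial_t^j\partial_y^kU_i(t,y)|\le C_{j,k}(T-t)^{-j-k/2}(1+|y|)^q$.
\item\label{ap:2} We have $h_{i,k+2}=-2h_{i,k}'$, and $|h_{i,k}(t)|\le C\sqrt{k!}\,(1+T-S)^{-k/2}$ for $t\in[0,S]$.
\item\label{ap:3} The function $h_{i,k}$ has a holomorphic extension, bounded by $C_k$, to the rectangle $\mathcal O=\{t\in\mathbb C\colon -1<\operatorname{Re}t<T+\frac34,\ |\operatorname{Im}t|<1\}$.
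\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating the heat kernel gives $\partial_tU_i=-\frac12\partial_y^2U_i$ and
\[
\partial_y^kU_i(t,y)=(T-t)^{-k/2}\,\E[\psi_i(y+\sqrt{T-t}\,Z)\He_k(Z)].
\]
This proves \ref{ap:1} and the identity in \ref{ap:2}. Put $\nu=1+T-t$. By the semigroup property,
\begin{equation}\label{eq:h}
h_{i,k}(t)=\partial_y^kU_i(t-1,0)=\nu^{-k/2}\,\E[\psi_i(\sqrt\nu Z)\He_k(Z)]
=\int\psi_i(y)\,(-\partial_y)^k\frac{\exp(-y^2/(2\nu))}{\sqrt{2\pi\nu}}\dd y .
\end{equation}
The Cauchy--Schwarz inequality and $\E[\He_k(Z)^2]=k!$ give the bound in \ref{ap:2}. For $t\in\mathcal O$ we have $\operatorname{Re}\nu\ge\frac14$ and $|\nu|\le T+3$, so $\operatorname{Re}(1/\nu)\ge1/C$. Hence the last integral in \eqref{eq:h} is holomorphic on $\mathcal O$ and bounded by $C_k$.
\end{proof}

\subsection{H\"older stable unique continuation}

For $e,z\in\R^d$ let $\partial_e,\partial_z$ denote directional derivatives in $x$, and let
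\begin{equation}\label{eq:H}
H_k(t;e,z)=\E[\partial_z^k\partial_eu(t,\bX)]=\sum_{i=1}^r\ip{e}{v_i}\ip{z}{v_i}^k\,h_{i,k+1}(t).
\end{equation}
The bound in the next lemma does not involve the angles between the $v_i$. This is why no separation is needed.

\begin{lemma}\label{lem:rec}
Let $e,z\in\R^d$ with $\|z\|\le1$, and write $H_k=H_k(\cdot\,;e,z)$. Then for every $k\in\N_0$ there are real numbers $\beta_{k,m}$ with $\sum_m|\beta_{k,m}|\le2^{rk}$ such that
\begin{equation}
H_k=\sum_{\substack{0\le m\le\min\{k,2r-1\}\\ k-m\text{ even}}}\beta_{k,m}\,(-2\partial_t)^{(k-m)/2}H_m .
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda_i=\ip{z}{v_i}^2\in[0,1]$ and write $\prod_{i=1}^r(\lambda-\lambda_i)=\lambda^r-\sum_{j=1}^rb_j\lambda^{r-j}$. Then $\sum_j|b_j|\le2^r$, and $\lambda_i^r=\sum_jb_j\lambda_i^{r-j}$ for every $i$. We insert this into \eqref{eq:H} and use $h_{i,k+2r+1}=(-2\partial_t)^jh_{i,k+2r-2j+1}$. This gives
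\[
H_{k+2r}=\sum_{j=1}^rb_j\,(-2\partial_t)^jH_{k+2r-2j}\qquad(k\in\N_0).
\]
The claim is trivial for $k<2r$ and follows for all other $k$ by induction.
\end{proof}

\begin{prop}\label{prop:uc}
Let $I=[S/3,2S/3]$, and for $e\in\R^d$ define $s(e)\ge0$ by
\begin{equation}\label{eq:s}
s(e)^2=\sum_{k=0}^{2r-1}\int_I\int H_k(t;e,z)^2\,\gamma_d(\mathrm dz)\dd t .
\end{equation}
Then there is a constant $\theta\in(0,1)$ such that for all unit vectors $e$ it holds that
\begin{equation}
\sup_{t\in[0,S]}\|\partial_eu(t,\cdot)\|_{L^2(\gamma_d)}\le C\,s(e)^\theta .
\end{equation}
\end{prop}

\begin{proof}
Write $s=s(e)$, and let $\|z\|\le1$ and $m<2r$. By \eqref{eq:H}, $H_m(t;e,\cdot)$ is a polynomial of degree less than $2r$ in the projection of its argument onto $V$. Since $\dim V\le r$, equivalence of norms on such polynomials gives $\int_IH_m(t;e,z)^2\dd t\le Cs^2$.

By Lemma~\ref{lem:apriori}, $|H_m|+|\partial_tH_m|\le C$ on $I$. If $\sigma=\sup_I|H_m|$, then $|H_m|\ge\sigma/2$ on a subinterval of length $\sigma/C$. Hence $\sigma\le Cs^{2/3}$.

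Let $\mathcal K\subset\mathcal O$ be the compact set of points within distance $\frac12$ of $[0,S]$. By the two-constants theorem \cite[Section 4.3]{Ransford} there is $\theta_0\in(0,1)$ such that
\[
\sup_{\mathcal K}|h|\le\bigl(\sup_I|h|\bigr)^{\theta_0}\bigl(\sup_{\mathcal O}|h|\bigr)^{1-\theta_0}
\]
for all bounded holomorphic $h$ on $\mathcal O$. Put $\theta_1=2\theta_0/3$. Lemma~\ref{lem:apriori}\ref{ap:3} and Cauchy's estimates give
\[
|\partial_t^jH_m(t;e,z)|\le C\,2^jj!\,s^{\theta_1}\qquad(t\in[0,S],\ j\in\N_0).
\]
If $2j\le k$, then $4^jj!\le2^k\sqrt{k!}$. Lemma~\ref{lem:rec} therefore yields
\begin{equation}\label{eq:Hk}
|H_k(t;e,z)|\le C\,2^{(r+1)k}\sqrt{k!}\,s^{\theta_1}\qquad(t\in[0,S],\ k\in\N_0,\ \|z\|\le1).
\end{equation}

Fix $t\in[0,S]$ and consider the symmetric tensors
\[
\Theta_k=\E[\nabla_x^k\partial_eu(t,\bX)]=\sum_{i=1}^r\ip{e}{v_i}\,h_{i,k+1}(t)\,v_i^{\otimes k}\in V^{\otimes k}.
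\]
They satisfy $\ip{\Theta_k}{z^{\otimes k}}=H_k(t;e,z)$. In an orthonormal basis of $V$ the tensor $\Theta_k$ has at most $r^k$ entries. By polarization, each is bounded by $k^k/k!\le3^k$ times the right side of \eqref{eq:Hk}. Put $L=9r4^{r+1}$. Together with Lemma~\ref{lem:apriori}\ref{ap:2} we obtain
\[
\frac{\|\Theta_k\|_F^2}{k!}\le C\min\bigl\{L^ks^{2\theta_1},\ (k+1)(1+T-S)^{-k}\bigr\}.
\]
Since $S<T$, there is $\theta_2\in(0,1)$ with $L^{\theta_2}(1+T-S)^{-(1-\theta_2)}<1$. We bound the minimum by the geometric mean with weights $\theta_2$ and $1-\theta_2$. Parseval's identity for Hermite expansions then gives
\[
\|\partial_eu(t,\cdot)\|_{L^2(\gamma_d)}^2=\sum_{k=0}^\infty\frac{\|\Theta_k\|_F^2}{k!}\le Cs^{2\theta_1\theta_2}.\qedhere
\]
\end{proof}

\section{Error estimates for ANN approximations}\label{sec:ann}

We first represent smooth functions of few variables as averages of neurons with Gaussian weights. Representations of this kind are classical (cf.\ \cite{Barron,Gonon}); we include a proof to make the polynomial bounds explicit. The representation is used with step functions in the first stage of training and with ReLU neurons in the second.

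\subsection{Integral representations}

Let $\sigma_0=\one_{(0,\infty)}$ and $\sigma_1=\max\{\cdot,0\}$. By $\|f\|_{C^k}$ we denote the largest supremum norm of a partial derivative of $f$ of order at most $k$.

\begin{lemma}\label{lem:rep}
Let $n\ge2$, $j\in\{0,1\}$, and $R\ge1$, and let $f\in C^\infty(\R^n,\R)$ be supported in $\{\|y\|\le R\}$. Then there is a Borel function $\alpha\colon\R^{n+1}\to\R$ which vanishes outside $\{\|\zeta\|\le3\}$, satisfies $\sup|\alpha|\le C_nR^{2n+2}\|f\|_{C^{n+3}}$, and for which
\begin{equation}
\tilde f(y)=\int\alpha(\zeta)\,\sigma_j(\ip{\zeta}{(y,1)})\,\gamma_{n+1}(\mathrm d\zeta)
\end{equation}
equals $f(y)$ whenever $\|y\|\le R$.
\end{lemma}

\begin{proof}
Integration by parts gives $|\hat f(w)|\le C_nR^n\|f\|_{C^{n+3}}(1+\|w\|)^{-n-3}$. Write a standard normal vector in $\R^{n+1}$ as $(\lambda\xi,b)$. Here $\lambda>0$, the uniform unit vector $\xi\in\R^n$, and $b\sim\gamma_1$ are independent. Fourier inversion in polar coordinates gives $f(y)=\E[p_\xi(\ip{\xi}{y})]$, where $p_\xi(s)$ is a multiple, depending only on $n$, of $\operatorname{Re}\int_0^\infty\hat f(w\xi)\exp(\mathrm iws)w^{n-1}\dd w$. In particular, $\|p_\xi\|_{C^2}\le C_nR^n\|f\|_{C^{n+3}}$.

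Multiply $p_\xi(s)$ by $\chi(s/R)$, where $\chi$ is smooth, equals $1$ on $[-1,1]$, and is supported in $[-2,2]$. This preserves the bound up to a constant, and it preserves the formula for $\|y\|\le R$. We keep the name $p_\xi$. For every $\lambda>0$,
\[
p_\xi(s)=\int p_\xi^{(j+1)}(s')\,\sigma_j(s-s')\dd s'=\int\lambda^{-j-1}p_\xi^{(j+1)}(-b/\lambda)\,\sigma_j(\lambda s+b)\dd b .
\]
Let $J=[1/(2R),1/R]$ and $\pi_J=\P(\lambda\in J)\ge R^{-n}/C_n$. Then
\[
\alpha(\lambda\xi,b)=\pi_J^{-1}\one_J(\lambda)\,\lambda^{-j-1}p_\xi^{(j+1)}(-b/\lambda)\,\sqrt{2\pi}\exp(b^2/2)
\]
gives the representation. Where $\alpha\ne0$ we have $\lambda\le1$ and $|b|\le2R\lambda\le2$. This proves the claims on the support and the size of $\alpha$.
\end{proof}

\subsection{Approximation of conditional expectations}

For $A\in\R^{2r\times d}$ let $\Pi_A$ be the orthogonal projection onto the row space of $A$, and let
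\begin{equation}
\bar u_A(t,x)=\E\bigl[u\bigl(t,\Pi_Ax+(\mathrm{Id}-\Pi_A)\bX\bigr)\bigr].
\end{equation}
This is the best approximation of $u$ in $L^2(\mu)$ by a function of $(t,Ax)$. For $\kappa\ge1$ we call $A$ \emph{$\kappa$-regular} if it has $2r$ singular values in $[\kappa^{-1},\kappa]$.

\begin{prop}\label{prop:approx}
There is a constant $c_0$ with the following property. Let $A$ be $\kappa$-regular, let $\Lambda=\kappa/\eps$, and assume that every $\zeta\in\R^{2r+2}$ with $\|\zeta\|\le3$ is within distance $\Lambda^{-c_0}$ of one of $\omega_1,\dots,\omega_\ell$. Then there exists $a^*\in\R^\ell$ with
\begin{equation}
\|a^*\|\le\Lambda^{c_0}\qquad\text{and}\qquad\|\cN_{A,a^*}-\bar u_A\|_{L^2(\mu)}^2\le C\eps .
\end{equation}
\end{prop}

\begin{proof}
Let $A^+$ be the pseudoinverse of $A$ and let $w(t,y)=\E[u(t,A^+y+(\mathrm{Id}-\Pi_A)\bX)]$. Then $\bar u_A(t,x)=w(t,Ax)$ and $\|A^+\|\le\kappa$.

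Put $\delta=\eps\min\{1,T/2\}$. Choose a smooth $\chi_1\colon\R\to[0,1]$ which equals $1$ on $[0,T-2\delta]$, is supported in $[-1,T-\delta]$, and has $\|\chi_1\|_{C^{2r+4}}\le\eps^{-C}$. Fix a smooth $\chi_2\colon\R^{2r}\to[0,1]$ which equals $1$ on the unit ball and is supported in the ball of radius $2$. The function $f(t,y)=\chi_1(t)\chi_2(y/\Lambda^2)w(t,y)$ is supported in the ball of radius $R=T+1+2\Lambda^2$, and Lemma~\ref{lem:apriori}\ref{ap:1} gives $\|f\|_{C^{2r+4}}\le\Lambda^C$. Lemma~\ref{lem:rep} with $j=1$ and $n=2r+1$ provides $\alpha$ and $\tilde f$ with $\sup|\alpha|\le\Lambda^C$.

If $t\in[0,T]$ and $\|Ax\|\le\Lambda^2$, then $\tilde f(t,Ax)=\chi_1(t)\bar u_A(t,x)$. Moreover,
\[
\P(\|A\bX\|>\Lambda^2)\le\P(\|\Pi_A\bX\|>\Lambda)\le2^r\exp(-\Lambda^2/4).
\]
We also have $|\tilde f(t,y)|\le\Lambda^C(1+\|y\|)$ and $\E[\bar u_A(t,\bX)^4]\le C$ for $t\in[0,T]$. By the Cauchy--Schwarz inequality,
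\[
\E\bigl[|\tilde f(\bT,A\bX)-\bar u_A(\bT,\bX)|^2\bigr]\le\Lambda^C\exp(-\Lambda^2/8)+C\delta\le C\eps .
\]

Let $a_k^*$ be the integral of $\alpha$ against $\gamma_{2r+2}$ over the set of points whose nearest neighbor among $\omega_1,\dots,\omega_\ell$ is $\omega_k$, with ties broken by index. Then $\sum_k|a_k^*|\le\Lambda^C$. Since $\sigma_1$ is $1$-Lipschitz,
\[
|\cN_{A,a^*}(t,x)-\tilde f(t,Ax)|\le\Lambda^{C-c_0}\|(t,Ax,1)\| .
\]
The last norm has $L^2(\mu)$ norm at most $C\kappa$, so a sufficiently large $c_0$ proves the claim.
\end{proof}

\section{Error estimates for the deep Kolmogorov method}\label{sec:dkm}

We show that after the step \eqref{eq:step1} the solution is almost a function of $(t,A_1x)$ (Proposition~\ref{prop:first}). We then show that the steps \eqref{eq:step2} learn this function (Proposition~\ref{prop:second}). The directions $v_i$ need not be identifiable, and we do not try to recover them. We prove instead that $u$ hardly varies along the kernel of $A_1$.

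\subsection{Small ball estimates for random matrices}

We use the inequality of Carbery and Wright \cite[Theorem 8]{CW} in the following form. If $p$ is a nonzero polynomial of degree at most $D$ in a standard normal vector of any dimension, then $\P(|p|\le s\,\E|p|)\le C_Ds^{1/D}$ for all $s>0$. The symbol $\succeq$ denotes the order of quadratic forms.

\begin{lemma}\label{lem:matrix}
Let $n,m,D\in\N$. Let $\sM$ map $\R^n$ to the positive semidefinite $m\times m$ matrices, and assume that its entries are polynomials of degree at most $D$. Let $Z_1,\dots,Z_r\sim\gamma_n$ be independent, and assume that $\bar\sM=\E[\sM(Z_1)]$ has rank at most $r$. Then
\begin{equation}
\P\bigl(\sM(Z_1)+\dots+\sM(Z_r)\succeq\eps^{C_D}\bar\sM\bigr)\ge1-\eps .
\end{equation}
\end{lemma}

\begin{proof}
The kernel of $\bar\sM$ is contained in that of every $\sM(z)$. After restricting to the range of $\bar\sM$ and changing coordinates, we may assume that $\bar\sM=\mathrm{Id}$ and $1\le m\le r$.

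Let $Y=\sum_{j=1}^m\sM(Z_j)$. By the Cauchy--Binet formula, $\det Y$ is the sum of the squared maximal minors of the block matrix $(\sM(Z_1)^{1/2},\dots,\sM(Z_m)^{1/2})$. Keeping only the minors that take one column from each block, we get
\[
\det Y\ge\sum_{\pi,\pi'}\sgn(\pi)\sgn(\pi')\prod_{j=1}^m\sM(Z_j)_{\pi(j),\pi'(j)},
\]
where $\pi,\pi'$ range over the permutations of $\{1,\dots,m\}$. By independence, $\E[\det Y]\ge m!\ge1$.

Since $\det Y$ is a polynomial of degree at most $rD$, the Carbery--Wright inequality gives $\det Y\ge\eps^{C_D}$ with probability at least $1-\eps/2$. Markov's inequality gives $\operatorname{tr}Y\le2r^2/\eps$ with the same probability. The smallest eigenvalue of $Y$ is at least $\det Y/(\operatorname{tr}Y)^{m-1}$, and the claim follows.
\end{proof}

\subsection{Averages of the gradient over random half-spaces}

For $B\in\R^{r\times d}$ and $\zeta\in\R^{r+2}$ let
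\begin{equation}\label{eq:G}
G_B(\zeta)=\int\sigma_0(\ip{\zeta}{(t,Bx,1)})\,\nabla_xu(t,x)\,\mu(\mathrm dt,\mathrm dx),\qquad
\Sigma_B=\int G_B(\zeta)G_B(\zeta)^\top\gamma_{r+2}(\mathrm d\zeta).
\end{equation}
We have $G_B(\zeta)\in V$. Since $(T-t)^{-1/2}$ is integrable, Lemma~\ref{lem:apriori}\ref{ap:1} gives $\|G_B(\zeta)\|\le C$.

\begin{prop}\label{prop:half}
There is a constant $c_1$ with the following property. Let $B$ be as in Setting~\ref{setting}. Then, with probability at least $1-2\eps$, all unit vectors $e\in\R^d$ satisfy
\begin{equation}\label{eq:impl}
\ip{e}{\Sigma_Be}\le\eps^{c_1}d^{-2r}\quad\Longrightarrow\quad\sup_{t\in[0,S]}\|\partial_eu(t,\cdot)\|_{L^2(\gamma_d)}^2\le\eps .
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: reduction to the rows of $B$.} Write the rows as $B_j=d^{-1/2}Z_j$, and let $P_V$ be the orthogonal projection onto $V$. By Markov's inequality, with probability at least $1-\eps$,
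\begin{equation}\label{eq:ev1}
\|B\|_F+\sum_{j=1}^r\|P_VZ_j\|\le C/\eps .
\end{equation}
The formula $\ip{e}{\sM(z)e}=\sum_{k<2r}\int_IH_k(t;e,z)^2\dd t$ defines positive semidefinite matrices with range in $V$. Their entries are polynomials in $z$ of degree at most $4r$. By Lemma~\ref{lem:matrix}, with probability at least $1-\eps$,
\begin{equation}\label{eq:ev2}
s(e)^2\le\eps^{-C}\sum_{j=1}^r\sum_{k=0}^{2r-1}\int_IH_k(t;e,Z_j)^2\dd t\qquad\text{for all }e\in\R^d .
\end{equation}
Fix $B$ with nonzero rows that satisfies \eqref{eq:ev1} and \eqref{eq:ev2}. Fix a unit vector $e$ that satisfies the hypothesis in \eqref{eq:impl}. By \eqref{eq:ev2} and Proposition~\ref{prop:uc} there is a constant $b_0$ such that it suffices to prove
\begin{equation}\label{eq:goal}
|H_k(t_0;e,Z_j)|\le3\eps^{b_0}\qquad(t_0\in I,\ j\le r,\ k<2r).
\end{equation}

\emph{Step 2: a test function.} Fix $t_0,j,k$, and let $\delta\in(0,\min\{1,S/3\}]$ and $L\ge1$. Choose a smooth probability density $\varphi$ supported in $[t_0-\delta,t_0+\delta]\subseteq[0,S]$ with $\|\varphi\|_{C^{r+4}}\le C\delta^{-r-5}$. For $y\in\R^r$ let $p(y)=\|B_j\|^k\He_k(y_j/\|B_j\|)$. By \eqref{eq:ev1}, the coefficients of $p$ are bounded by $\eps^{-C}$. Gaussian integration by parts gives
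\begin{equation}\label{eq:test}
\E[T\varphi(\bT)\,p(B\bX)\,\partial_eu(\bT,\bX)]=d^{-k/2}\int\varphi(t)H_k(t;e,Z_j)\dd t .
\end{equation}

Let $R_0=L(1+\|B\|_F)$. Fix a smooth $\chi\colon\R^r\to[0,1]$ which equals $1$ on the unit ball and is supported in the ball of radius $2$. Apply Lemma~\ref{lem:rep} with the activation $\sigma_0$, with $n=r+1$ and $R=T+2R_0$, to $f(t,y)=T\varphi(t)p(y)\chi(y/R_0)$. We obtain $\alpha$ and $\tilde f$ with
\[
\sup|\tilde f|\le\sup|\alpha|\le\mathsf K:=\bigl(L/(\delta\eps)\bigr)^{C_1}
\]
for a sufficiently large constant $C_1$. By Fubini's theorem and \eqref{eq:G},
\begin{equation}\label{eq:dual}
\bigl|\E[\tilde f(\bT,B\bX)\,\partial_eu(\bT,\bX)]\bigr|=\Bigl|\int\alpha(\zeta)\ip{G_B(\zeta)}{e}\,\gamma_{r+2}(\mathrm d\zeta)\Bigr|\le\mathsf K\ip{e}{\Sigma_Be}^{1/2}.
\end{equation}

The integrands on the left of \eqref{eq:test} and \eqref{eq:dual} agree unless $\|B\bX\|>R_0$. For every $J>0$ this event has probability at most $C_JL^{-2J}$. Moreover, $\E[p(B\bX)^4]\le\eps^{-C}$ and $\|\partial_eu(t,\cdot)\|_{L^4(\gamma_d)}\le C(T-t)^{-1/2}$. We apply H\"older's inequality for each $t$ and integrate in $t$. As $C_1$ is large, the two expectations differ by at most $C_J\mathsf KL^{-J}$.

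Finally, \eqref{eq:H} and \eqref{eq:ev1} give $|\partial_tH_k(t;e,Z_j)|\le\eps^{-C}$ on $[0,S]$. Since $k\le2r-1$, we conclude that
\begin{equation}\label{eq:three}
|H_k(t_0;e,Z_j)|\le\delta\eps^{-C}+C_Jd^{r-1/2}\mathsf KL^{-J}+d^{r-1/2}\mathsf K\ip{e}{\Sigma_Be}^{1/2}.
\end{equation}

\emph{Step 3: choice of the parameters.} Take $\delta=\eps^{b_1}$, with $b_1$ so large that $\delta\le S/3$ and the first term in \eqref{eq:three} is at most $\eps^{b_0}$. Take $J=(2r+1)C_1+1$ and $L=d^{1/(2C_1)}\eps^{-b_2}$. Since $L^{2rC_1}\ge d^r$, the second term is at most $C_J(\delta\eps)^{-C_1}L^{-1}$. This is at most $\eps^{b_0}$ for a large constant $b_2$. The third term is then at most $\eps^{c_1/2-C_1(1+b_1+b_2)}$, which is at most $\eps^{b_0}$ for a large constant $c_1$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Error estimates for the training of the input layer}

\begin{prop}\label{prop:first}
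There is a constant $c_2$ with the following property. Assume Setting~\ref{setting} with
\begin{equation}\label{eq:hyp1}
d\ge2r,\qquad\ell\ge d^{4r}\eps^{-c_2},\qquad M_1\ge d^{2r+1}\eps^{-c_2},\qquad\rho\le(\eps/d)^{c_2}.
\end{equation}
Then, with probability at least $1-C\eps$, the matrix $A_1$ is $\rho^{-4}$-regular and $\Err_g(\bar u_{A_1})\le C\eps$.
\end{prop}

\begin{proof}
Throughout this proof let $\Lambda=d/\eps$. Write $\omega_k=(\omega_k',\xi_k,\eta_k,b_k)\in\R\times\R^r\times\R^r\times\R$ and $\zeta_k=(\omega_k',\xi_k,b_k)$. The subscripts ``top'' and ``bot'' select the first and the last $r$ rows of a matrix. For $A\in\R^{2r\times d}$ let
\begin{align*}
D_A(t,x)&=\sum_{k=1}^\ell a_{0,k}\,\sigma_0(\ip{\omega_k}{(t,Ax,1)})\begin{pmatrix}\xi_k\\ \eta_k\end{pmatrix},\\
\Delta(A)&=\frac2{M_1}\sum_{m=1}^{M_1}\bigl(\cN_{A,a_0}(\bT_{0,m},\bX_{0,m})-\bY_{0,m}\bigr)\,D_A(\bT_{0,m},\bX_{0,m})\,\bX_{0,m}^\top .
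\end{align*}
Let $A^\circ$ be $A_0$ with its bottom block replaced by zero. Put $\Delta=\Delta(A_0)$ and $\Delta^\circ=\Delta(A^\circ)$, and let $\bar\Delta$ be the conditional expectation of $\Delta^\circ$ given the initialization. Then $A_1=A_0-\rho^2\Delta$, and $(B,\Delta^\circ)$ is independent of $B'$.

\emph{Step 1: moment bounds.} Evaluate $\cN_{A,a_0}$ and $D_A$ at one sample point, for $A\in\{A_0,A^\circ\}$. Conditionally on everything except $a_0$ they are centered Gaussian, and their conditional second moments are averages over $k$. By Jensen's inequality their sixth moments are at most $C$, uniformly in $\ell$ and $d$. Likewise $\E[\bY_{0,1}^6]\le C$, uniformly in $M_2$. The same conditioning gives
\begin{align*}
\E|\cN_{A_0,a_0}-\cN_{A^\circ,a_0}|^2&\le\rho^6\,\E[\ip{\eta_1}{B'\bX_{0,1}}^2]\le C\rho^6,\\
\E\|D_{A_0}-D_{A^\circ}\|^2&\le\rho^3\,\E\bigl[\|(\xi_1,\eta_1)\|^2\,|\ip{\eta_1}{B'\bX_{0,1}}|\bigr]\le C\rho^3 .
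\end{align*}
In the second line we used that $b_1$ has a density bounded by $1$. We also have $\E\|\bX_{0,1}\|^6\le Cd^3$. H\"older's inequality and the independence of the samples now give
\begin{equation}\label{eq:mom1}
\E\|\Delta-\Delta^\circ\|\le C\rho^{3/2}\sqrt d,\qquad\E\|\Delta^\circ\|\le C\sqrt d,\qquad\E\|\Delta^\circ-\bar\Delta\|\le C\sqrt{d/M_1}.
\end{equation}

\emph{Step 2: the expected gradient.} Let $P$ be the orthogonal projection onto the row space of $B$, and let
\[
\Gamma=\sum_{k=1}^\ell a_{0,k}\,\eta_k\,G_B(\zeta_k)^\top,\qquad\hat\Sigma=\sum_{k=1}^\ell a_{0,k}^2\,G_B(\zeta_k)G_B(\zeta_k)^\top .
\]
The conditional mean of a label given its sample point $(t,x)$ is $u(t,x)$. The functions $\cN_{A^\circ,a_0}$ and $D_{A^\circ}$ depend on $x$ only through $Px$. Gaussian integration by parts in $(\mathrm{Id}-P)x$ therefore gives
\begin{equation}\label{eq:stein}
\bar\Delta_{\rm bot}(\mathrm{Id}-P)=-2\,\Gamma(\mathrm{Id}-P).
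\end{equation}
Given $B$, the matrix $\hat\Sigma$ is an average of $\ell$ independent matrices with mean $\Sigma_B$. Since $\|G_B\|\le C$,
\begin{equation}\label{eq:mom2}
\E\|\hat\Sigma-\Sigma_B\|\le C\ell^{-1/2},\qquad\E\bigl[\|\Gamma\|+\|B\|+\|B'\|\bigr]\le C .
\end{equation}
Given $B$, $a_0$, and the $\zeta_k$, the $r$ rows of $\Gamma$ are independent centered Gaussian vectors with covariance $\hat\Sigma$, which has rank at most $r$. We apply Lemma~\ref{lem:matrix} to these rows, and also to the first $r$ columns of $B$. With probability at least $1-2\eps$ we get
\begin{equation}\label{eq:lowerbds}
\Gamma^\top\Gamma\succeq\eps^C\hat\Sigma,\qquad BB^\top\succeq\eps^Cd^{-1}\mathrm{Id}.
\end{equation}
From now on we work on the event on which \eqref{eq:lowerbds} holds, \eqref{eq:impl} holds for all unit vectors, and each random quantity in \eqref{eq:mom1} and \eqref{eq:mom2} is at most $1/\eps$ times the stated bound. Its probability is at least $1-C\eps$.

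\emph{Step 3: the kernel of $A_1$.} Let $e$ be a unit vector with $A_1e=0$. Then $Be=\rho^2\Delta_{\rm top}e$ and $\Delta_{\rm bot}e=\rho B'e$. Hence $\|Pe\|\le\rho^2\Lambda^C$ and $\|\Delta_{\rm bot}e\|\le\rho\Lambda^C$. By \eqref{eq:stein},
\[
2\|\Gamma e\|\le\|\Delta-\bar\Delta\|+\|\Delta_{\rm bot}e\|+(\|\Delta\|+2\|\Gamma\|)\|Pe\|\le\rho\Lambda^C+C\eps^{-1}\sqrt{d/M_1}.
\]
If $c_2$ is large, then \eqref{eq:lowerbds} and \eqref{eq:hyp1} yield
\[
\ip{e}{\Sigma_Be}\le\eps^{-C}\|\Gamma e\|^2+\|\hat\Sigma-\Sigma_B\|\le\rho^2\Lambda^C+\eps^{-C}\bigl(d/M_1+\ell^{-1/2}\bigr)\le\eps^{c_1}d^{-2r}.
\]
So the conclusion of \eqref{eq:impl} holds for every unit vector in $\ker A_1$.

Let $e_1,\dots,e_{r'}$ be an orthonormal basis of $(\mathrm{Id}-\Pi_{A_1})V\subseteq\ker A_1$, so that $r'\le r$. Recall that $\nabla_xu\in V$. For $t\in[0,S]$, the Gaussian Poincar\'e inequality on $\ker A_1$ gives
\[
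\|u(t,\cdot)-\bar u_{A_1}(t,\cdot)\|_{L^2(\gamma_d)}^2\le\int\|(\mathrm{Id}-\Pi_{A_1})\nabla_xu(t,x)\|^2\,\gamma_d(\mathrm dx)=\sum_{i=1}^{r'}\|\partial_{e_i}u(t,\cdot)\|_{L^2(\gamma_d)}^2\le r\eps .
\]
Hence $\Err_g(\bar u_{A_1})\le C\eps$.

\emph{Step 4: the singular values of $A_1$.} Let $\tilde A=A_0-\rho^2\Delta^\circ$. Since $d\ge2r$, we can choose $F\in\R^{d\times r}$ with orthonormal columns and $\tilde A_{\rm top}F=0$, as a measurable function of $(B,\Delta^\circ)$. Given $(B,\Delta^\circ)$, the $r\times r$ matrix $\rho^{-3}\sqrt d\,\tilde A_{\rm bot}F$ has independent normal entries of variance $1$. For each of its rows, the distance to the span of the other rows is at most $\eps$ with probability at most $\eps$. The smallest singular value of this matrix is at least $r^{-1/2}$ times the smallest of these distances.

Therefore, outside a further event of probability $r\eps$, all $y=(y_1,y_2)\in\R^r\times\R^r$ satisfy
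\[
\|\tilde A^\top y\|\ge\|F^\top\tilde A^\top y\|=\|(\tilde A_{\rm bot}F)^\top y_2\|\ge\rho^3\Lambda^{-C}\|y_2\| .
\]
For large $c_2$, \eqref{eq:lowerbds} also gives
\[
\Lambda^{-C}\|y_1\|\le\|\tilde A_{\rm top}^\top y_1\|\le\|\tilde A^\top y\|+\Lambda^C\|y_2\| .
\]
Together these show that $\|\tilde A^\top y\|\ge\rho^3\Lambda^{-C}\|y\|$. Moreover, $\|A_1-\tilde A\|=\rho^2\|\Delta-\Delta^\circ\|\le\rho^{7/2}\Lambda^C$ and $\|A_1\|\le\Lambda^C$. For large $c_2$, all $2r$ singular values of $A_1$ thus lie in $[\rho^4,\rho^{-4}]$.
\end{proof}

\subsection{Error estimates for the training of the output layer}

The following bound for averaged SGD is standard. It allows a small bias, which we need only for Theorem~\ref{thm:sq}\ref{it:upper}.

\begin{lemma}\label{lem:sgd}
Let $\cE\colon\R^\ell\to[0,\infty)$ be convex and differentiable, let $a_0,a^*\in\R^\ell$ and $L\ge0$, let $N\ge(L+1)^3$ be an integer, and put $\eta=N^{-2/3}$. Let $a_{n+1}=a_n-\eta\mathsf G_n$ and assume, with $\E_n$ denoting conditional expectation given the past, that
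\[
\|\E_n[\mathsf G_n]-\nabla\cE(a_n)\|\le\eta,\qquad\E_n\|\mathsf G_n\|^2\le L(1+\|a_n-a^*\|^2).
\]
Then $\bar a=N^{-1}\sum_{n<N}a_n$ satisfies $\E[\cE(\bar a)]\le3\cE(a^*)+2N^{-1/3}(1+\|a_0-a^*\|^2)$.
\end{lemma}

\begin{proof}
Let $d_n=\E\|a_n-a^*\|^2$. Expanding the square and using convexity gives
\[
d_{n+1}\le d_n-2\eta\bigl(\E[\cE(a_n)]-\cE(a^*)\bigr)+\eta^2(L+1)(1+d_n).
\]
Here $\eta^2(L+1)\le1/N$. We multiply by $(1+1/N)^{-n-1}\in[\frac13,1]$ and sum over $n<N$ to obtain
\[
\frac{2\eta}3\sum_{n<N}\E[\cE(a_n)]\le d_0+1+2\eta N\cE(a^*).
\]
Jensen's inequality and $\eta N=N^{1/3}$ finish the proof.
\end{proof}

\begin{prop}\label{prop:second}
There is a constant $c_3$ with the following property. Assume Setting~\ref{setting}, let $\kappa\ge1$ and $\Lambda=\kappa/\eps$, and assume that $\ell\ge\Lambda^{c_3}$ and $N\ge\Lambda^{c_3}\ell^6$. Then
\begin{equation}
\P\bigl(\bA\text{ is $\kappa$-regular and }\|\cN_{\bA,\bar a}-\bar u_{\bA}\|_{L^2(\mu)}^2>\sqrt\eps\bigr)\le C\sqrt\eps .
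\end{equation}
\end{prop}

\begin{proof}
Cover $\{\|\zeta\|\le3\}\subset\R^{2r+2}$ by at most $\Lambda^C$ balls of radius $\Lambda^{-c_0}/2$ with centers in this set. Each has Gaussian measure at least $\Lambda^{-C}$. For large $c_3$, the probability that one of them contains no $\omega_k$ is at most $\Lambda^C\exp(-\ell\Lambda^{-C})\le\eps$. Hence, with probability at least $1-3\eps$, the $\omega_k$ satisfy the assumption of Proposition~\ref{prop:approx} and
\[
\|a_0\|^2\le1/\eps,\qquad\sum_k\|\omega_k\|^2\le C\ell/\eps .
\]
This event does not refer to $\bA$, so the dependence of $\bA$ on the $\omega_k$ causes no difficulty.

Condition on the initialization and on the batch used in \eqref{eq:step1}. Assume that the event above occurs and that $\bA$ is $\kappa$-regular. Let $a^*$ be as in Proposition~\ref{prop:approx} and let $\cE(a)=\|\cN_{\bA,a}-\bar u_{\bA}\|_{L^2(\mu)}^2$.

For a fresh sample $(\bT,\bX,\bY)$ write $\cN_{\bA,a}(\bT,\bX)=\ip a\Phi$. The vector $\Phi$ is a function of $(\bT,\bA\bX)$ with $\E\|\Phi\|^4\le\ell^2\Lambda^C$. Moreover, $\E[\bY\mid\bT,\bA\bX]=\bar u_{\bA}(\bT,\bX)$ and $\E[\bY^4]\le C$. The gradient $\nabla_a\bF_n(\bA,a)$ is an average of copies of $2(\ip a\Phi-\bY)\Phi$. So it has mean $\nabla\cE(a)$, and its second moment is at most
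\[
8\|a\|^2\,\E\|\Phi\|^4+8\,\E[\bY^2\|\Phi\|^2]\le\ell^2\Lambda^C(1+\|a-a^*\|^2).
\]
For large $c_3$, Lemma~\ref{lem:sgd} applies. It bounds the conditional expectation of $\cE(\bar a)$ by $C\eps+N^{-1/3}\Lambda^C\le C\eps$. Markov's inequality gives the claim.
\end{proof}

\subsection{Overall error and cost}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho=(\eps/d)^{c_2}$. Put $\kappa=\rho^{-4}$ for the plain scheme and $\kappa=1$ for the orthonormalized scheme. Choose
\begin{equation}\label{eq:choice}
M_1=\lceil d^{2r+1}\eps^{-c_2}\rceil,\qquad\ell=\bigl\lceil\max\{d^{4r}\eps^{-c_2},(\kappa/\eps)^{c_3}\}\bigr\rceil,\qquad N=\lceil(\kappa/\eps)^{c_3}\ell^6\rceil .
\end{equation}
On the event of Proposition~\ref{prop:first} the matrix $\bA$ is $\kappa$-regular. It has the same row space as $A_1$, so $\bar u_{\bA}=\bar u_{A_1}$. By Propositions~\ref{prop:first} and~\ref{prop:second}, with probability at least $1-C\sqrt\eps$,
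\[
\Err_g(\cN_{\bA,\bar a})\le2\Err_g(\bar u_{\bA})+2T\|\cN_{\bA,\bar a}-\bar u_{\bA}\|_{L^2(\mu)}^2\le C\sqrt\eps .
\]
Now replace $\eps$ by $\eps^b$, where the constant $b$ is so large that $C\eps^{b/2}\le\eps$ for all $\eps\in(0,\frac12]$. This gives \eqref{eq:main}, and \eqref{eq:choice} gives \eqref{eq:poly}. For $\kappa=1$ it gives $\ell\le d^{4r}\eps^{-C}$ and $\max\{M_1,N\}\le d^{24r}\eps^{-C}$.
\end{proof}

\begin{cor}\label{cor:zero}
In the situation of Theorem~\ref{thm:main} let $\delta=S\eps^{1/3}$. Then, with probability at least $1-\eps$,
\begin{equation}
\Bigl\|u(0,\cdot)-\frac1\delta\int_0^\delta\cN_{\bA,\bar a}(t,\cdot)\dd t\Bigr\|_{L^2(\gamma_d)}^2\le C\eps^{2/3}.
\end{equation}
\end{cor}

\begin{proof}
Lemma~\ref{lem:apriori}\ref{ap:1} gives $\|u(t,\cdot)-u(0,\cdot)\|_{L^2(\gamma_d)}\le Ct$ on $[0,S]$. By Jensen's inequality the left side is at most $C\delta^2+2\delta^{-1}\Err_g(\cN_{\bA,\bar a})$.
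\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}\ref{it:upper}]
Run the plain scheme with the parameters \eqref{eq:choice}, but replace each gradient by an estimate of its expectation over the batch. These expectations depend on $g$ only through the $2rd$ entries of $\E[\bY D_{A_0}(\bT,\bX)\bX^\top]$ and the $\ell$ entries of $\E[\bY\Phi]$. Here the notation is that of the proofs above, and only the sample is averaged.

If $\E[\varphi^2]\le b^2$, then clipping $\varphi$ at the level $2b^2/\delta$ changes its mean by at most $\delta/2$. So one query of tolerance $\delta^2/(4b^2)$ estimates $\E[\varphi]$ within $\delta$. For the first group of entries we may take $b=(d/\eps)^C$ with probability at least $1-\eps$, by Step~1 in the proof of Proposition~\ref{prop:first}. For the second group we may do so on the events used in the proofs of Propositions~\ref{prop:first} and~\ref{prop:second}. Thus complexity $(d/\eps)^C$ suffices to obtain the first gradient within $\rho^{3/2}$ and all later ones within $N^{-2/3}$.

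In the proof of Proposition~\ref{prop:first} let $\Delta$ be the estimated gradient and let $\Delta^\circ=\bar\Delta$. By Jensen's inequality, \eqref{eq:mom1} holds for the expected gradients, and the estimation adds at most $\rho^{3/2}$ to $\|\Delta-\Delta^\circ\|$. The pair $(B,\Delta^\circ)$ is still independent of $B'$. Steps~2--4 use no other properties of $\Delta$ and $\Delta^\circ$. The proof of Proposition~\ref{prop:second} also applies, because Lemma~\ref{lem:sgd} permits the bias $N^{-2/3}$. We conclude as in the proof of Theorem~\ref{thm:main}, applied with $\eps/2$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section we prove the remaining parts of Theorem~\ref{thm:sq}. All three use many rotated copies of one terminal condition that has no Hermite components of low order.

\subsection{Almost orthogonal terminal conditions}

Fix $k\in\N$ and let $n=\lfloor d/2\rfloor$. By Hoeffding's inequality, two independent uniform elements of $\{\pm n^{-1/2}\}^n$ have an inner product exceeding $d^{-1/3}$ in modulus with probability at most $2\exp(-nd^{-2/3}/2)$. Hence, for all sufficiently large $d\ge8$, there is a set $\mathcal V$ of $d^k$ unit vectors in $\R^n$ with
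\begin{equation}\label{eq:packing}
|\ip v{v'}|\le d^{-1/3}\le\tfrac12\qquad(v,v'\in\mathcal V,\ v\ne v').
\end{equation}
For $x\in\R^d$ let $x',x''\in\R^n$ be its first two blocks of $n$ coordinates. Given a bounded Borel function $\Psi\colon\R^2\to\R$, put $g_v(x)=\Psi(\ip v{x'},\ip v{x''})$ and $u_v=u_{g_v}$.

We use two standard facts. The first is Mehler's formula. If $Y,Y'$ are jointly Gaussian standard normal vectors with $\E[Y'Y^\top]=\lambda\,\mathrm{Id}$, and $f_j$ is the Hermite component of degree $j$ of $f$, then
\begin{equation}\label{eq:mehler}
\E[f(Y)f(Y')]=\sum_j\lambda^j\,\E[f_j(Y)^2].
\end{equation}
For the second, let $(w_v)_{v\in\mathcal V}$ be unit vectors in a Hilbert space whose pairwise inner products are at most $d^{-k/3}$ in modulus. Their Gram matrix has norm at most $1+d^{2k/3}$, so
\begin{equation}\label{eq:bessel}
\sum_{v\in\mathcal V}\ip{w_v}{w}^2\le2d^{2k/3}\|w\|^2\qquad\text{for all }w .
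\end{equation}

Both kinds of data in Definition~\ref{def:sq} have the form $(\Xi,g(\sqrt\nu X))$. Here $X\sim\gamma_d$ is independent of $\nu$, and the law of $(\Xi,\nu,X)$ does not depend on $g$. For path data $\nu=1+T$, and for space-time data $\nu=1+T-\bT$.

\begin{lemma}\label{lem:sq}
Assume that $|\Psi|=1$ almost everywhere and that, almost surely, $\Psi(\sqrt\nu\,\cdot)$ is orthogonal in $L^2(\gamma_2)$ to all polynomials of degree less than $k$. Assume that no function has error at most $\eps$ for two different $g_v$. Then every SQ algorithm that solves $\{g_v\colon v\in\mathcal V\}$ to accuracy $\eps$ has complexity at least $d^{k/3}/4$.
\end{lemma}

\begin{proof}
The labels $w_v=g_v(\sqrt\nu X)$ are unit vectors in $L^2(\P)$. By \eqref{eq:packing} and \eqref{eq:mehler} they satisfy the assumption of \eqref{eq:bessel}. For $y=\pm1$, every query can be written as $\varphi(\Xi,y)=\varphi_0(\Xi)+y\varphi_1(\Xi)$ with $|\varphi_1|\le1$. Let the oracle answer $\E[\varphi_0(\Xi)]$ whenever this is admissible, and the true mean otherwise. By \eqref{eq:bessel}, the first answer is admissible for all but at most $2d^{2k/3}\tau^{-2}$ vectors $v$.

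Fix the internal randomness of the algorithm. Let $f^*$ be its output when every query is answered by $\E[\varphi_0(\Xi)]$. The actual output is $f^*$ for all but at most $2Qd^{2k/3}\tau^{-2}$ vectors $v$, and $f^*$ is accurate for at most one $v$. Averaging over $v$ and over the internal randomness gives
\[
\tfrac23\le2Q\tau^{-2}d^{-k/3}+d^{-k}.
\]
Since $d^{-k}\le\frac16$, the claim follows.
\end{proof}

\subsection{Lower bounds for path data and for frozen features}

\begin{proof}[Proof of Theorem~\ref{thm:sq}\ref{it:path} and \ref{it:linear}]
Let $\phi_0(y)=\He_k(\sqrt2y)\exp(-y^2/2)/(2\sqrt{k!})$. Cram\'er's inequality \cite[22.14.17]{AS} states that $|\He_k(y)|\le1.09\sqrt{k!}\exp(y^2/4)$, so $|\phi_0|\le1$. A change of variables gives
\begin{equation}\label{eq:moments}
\E[\phi_0(Z)\He_j(Z)]=\frac{\E[\He_k(Z)\He_j(Z/\sqrt2)]}{2\sqrt{2\,k!}}=
\begin{cases}0,&j<k,\\ \sqrt{k!}\,2^{-(k+3)/2},&j=k.\end{cases}
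\end{equation}
We use Lyapunov's convexity theorem in the form of \cite{DWW}: under an atomless measure, the integrals of a $[0,1]$-valued function against finitely many integrable functions can be matched by an indicator function. Hence there is a Borel function $\phi\colon\R\to\{-1,1\}$ with the same moments \eqref{eq:moments} for $j\le k$.

Let $\psi(y)=\phi(y/\sqrt{1+T})$ and $\Psi(y_1,y_2)=\psi(y_1)$. Then $g_v\in\cG(d,1,1)$, and the orthogonality assumption of Lemma~\ref{lem:sq} holds for path data. Let $h_k(t)$ be the coefficient \eqref{eq:h} of $\psi$, and let $\mathsf P_k$ be the projection onto the Hermite component of degree $k$ in $x$. Then
\[
\mathsf P_ku_v(t,x)=h_k(t)\He_k(\ip v{x'})/k!,\qquad s^2:=h_k(0)^2/k!=(1+T)^{-k}2^{-k-3}.
\]
Since $|\psi|\le1$, we have $|\partial_tu_v|\le1/(T-S)$ on $[0,S]$. Thus $|h_k(t)|/\sqrt{k!}\ge s-t/(T-S)$, and
\[
\sigma^2:=\int_0^S\frac{h_k(t)^2}{k!}\dd t\ge\frac{s^2}4\min\Bigl\{S,\frac{s(T-S)}2\Bigr\}.
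\]
We can therefore choose $K$, depending only on $S$ and $T$, such that $4K^{-k}<\min\{s^2,\sigma^2\}$ for all $k\in\N$.

For $v\ne v'$, \eqref{eq:packing} and \eqref{eq:mehler} give
\[
\|u_v(t,\cdot)-u_{v'}(t,\cdot)\|_{L^2(\gamma_d)}^2\ge2(1-\ip v{v'}^k)\,\frac{h_k(t)^2}{k!}\ge\frac{h_k(t)^2}{k!}.
\]
So no function has error at most $K^{-k}$ for two different $g_v$, whether the error is measured on $[0,S]$ or at time $0$. Lemma~\ref{lem:sq} proves \ref{it:path}.

For \ref{it:linear}, the functions $w_v=\mathsf P_ku_v/\sigma$ are unit vectors in $L^2([0,S]\times\R^d,\mathrm dt\otimes\gamma_d)$ and satisfy the assumption of \eqref{eq:bessel}. If $\mathcal H$ contains a function with error at most $K^{-k}$ for $g_v$, then $w_v$ is within distance $\frac12$ of $\mathsf P_k\mathcal H$. Its projection onto that space then has squared norm at least $\frac34$. We sum \eqref{eq:bessel} over an orthonormal basis of $\mathsf P_k\mathcal H$ and take expectations. This gives $\frac23\cdot\frac34\,d^k\le2md^{2k/3}$, as claimed.
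\end{proof}

\subsection{Lower bounds for the exponent of the dimension}

\begin{proof}[Proof of Theorem~\ref{thm:sq}\ref{it:rank}]
Take $k=r$ and
\[
\Psi(y)=\sum_{j=0}^{r-1}(-1)^j\sgn\bigl(y_1\cos(\pi j/r)+y_2\sin(\pi j/r)\bigr).
\]
Then $g_v\in\cG(d,r,1)$. Since $r$ is odd, rotation by $\pi/r$ changes the sign of $\Psi$. The function $\Psi$ is constant on $2r$ open sectors of angle $\pi/r$. Its values on adjacent sectors are opposite and differ by $2$, so $|\Psi|=1$ almost everywhere.

On each circle around the origin, the Fourier series of $\Psi$ contains only frequencies that are odd multiples of $r$. That of a polynomial of degree less than $r$ contains only frequencies of modulus less than $r$. Hence the orthogonality assumption of Lemma~\ref{lem:sq} holds for every value of $\nu$.

Let $U(t,y)=\int\Psi(y+\sqrt{T-t}\,z)\,\gamma_2(\mathrm dz)$. For $t<T$ the function $U(t,\cdot)$ is odd. It is nonzero because Gaussian convolution is injective on bounded functions. By \eqref{eq:packing} and \eqref{eq:mehler}, for $v\ne v'$,
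\[
\int_0^S\|u_v(t,\cdot)-u_{v'}(t,\cdot)\|_{L^2(\gamma_d)}^2\dd t\ge\int_0^S\|U(t,\cdot)\|_{L^2(\gamma_2)}^2\dd t>0 .
\]
The right side does not depend on $d$. Let $\eps$ be one fifth of it and apply Lemma~\ref{lem:sq}.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AS} M.~Abramowitz and I.~A.~Stegun. \emph{Handbook of Mathematical Functions}. National Bureau of Standards, 1964.
\bibitem{BESWWY} J.~Ba, M.~A.~Erdogdu, T.~Suzuki, Z.~Wang, D.~Wu, and G.~Yang. High-dimensional asymptotics of feature learning: how one gradient step improves the representation. \emph{NeurIPS}, 2022.
\bibitem{Barron} A.~R.~Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39 (1993).
\bibitem{BS} D.~Barzilai and O.~Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
\bibitem{BBCJN} C.~Beck, S.~Becker, P.~Cheridito, A.~Jentzen, and A.~Neufeld. Deep splitting method for parabolic PDEs. \emph{SIAM J. Sci. Comput.} 43 (2021).
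\bibitem{BBGJJ} C.~Beck, S.~Becker, P.~Grohs, N.~Jaafari, and A.~Jentzen. Solving the Kolmogorov PDE by means of deep learning. \emph{J. Sci. Comput.} 88 (2021).
\bibitem{BAGJ} G.~Ben Arous, R.~Gheissari, and A.~Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{J. Mach. Learn. Res.} 22 (2021).
\bibitem{BDG} J.~Berner, M.~Dablander, and P.~Grohs. Numerically solving parametric families of high-dimensional Kolmogorov partial differential equations via deep learning. \emph{NeurIPS}, 2020.
\bibitem{BGJ} J.~Berner, P.~Grohs, and A.~Jentzen. Analysis of the generalization error: empirical risk minimization over deep artificial neural networks overcomes the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations. \emph{SIAM J. Math. Data Sci.} 2 (2020).
\bibitem{BBSS} A.~Bietti, J.~Bruna, C.~Sanford, and M.~J.~Song. Learning single-index models with shallow neural networks. \emph{NeurIPS}, 2022.
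\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8 (2001).
\bibitem{CDGKM} S.~Chen, Z.~Dou, S.~Goel, A.~Klivans, and R.~Meka. Learning narrow one-hidden-layer ReLU networks. \emph{COLT}, 2023.
\bibitem{CDGJP} I.~C\^impean, T.~Do, L.~Gonon, A.~Jentzen, and I.~Popescu. Error analysis for the deep Kolmogorov method. arXiv:2508.17167.
\bibitem{CMM} E.~Cornacchia, D.~Mikulincer, and E.~Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.
\bibitem{DLS} A.~Damian, J.~D.~Lee, and M.~Soltanolkotabi. Neural networks can learn representations with gradient descent. \emph{COLT}, 2022.
\bibitem{DPLB} A.~Damian, L.~Pillaud-Vivien, J.~D.~Lee, and J.~Bruna. Computational-statistical gaps in Gaussian single-index models. \emph{COLT}, 2024.
\bibitem{DK} I.~Diakonikolas and D.~M.~Kane. Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. arXiv:2307.12840.
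\bibitem{DKKZ} I.~Diakonikolas, D.~M.~Kane, V.~Kontonis, and N.~Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. \emph{COLT}, 2020.
\bibitem{DKZ} I.~Diakonikolas, D.~M.~Kane, and N.~Zarifis. Near-optimal SQ lower bounds for agnostically learning halfspaces and ReLUs under Gaussian marginals. \emph{NeurIPS}, 2020.
\bibitem{DWW} A.~Dvoretzky, A.~Wald, and J.~Wolfowitz. Relations among certain ranges of vector measures. \emph{Pacific J. Math.} 1 (1951).
\bibitem{EHJ} W.~E, J.~Han, and A.~Jentzen. Deep learning-based numerical methods for high-dimensional parabolic partial differential equations and backward stochastic differential equations. \emph{Commun. Math. Stat.} 5 (2017).
\bibitem{Gonon} L.~Gonon. Random feature neural networks learn Black--Scholes type PDEs without curse of dimensionality. \emph{J. Mach. Learn. Res.} 24 (2023).
\bibitem{GGJKS} L.~Gonon, P.~Grohs, A.~Jentzen, D.~Kofler, and D.~\v{S}i\v{s}ka. Uniform error estimates for artificial neural network approximations for heat equations. \emph{IMA J. Numer. Anal.} 42 (2022).
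\bibitem{GHJW} P.~Grohs, F.~Hornung, A.~Jentzen, and P.~von Wurstemberger. A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations. \emph{Mem. Amer. Math. Soc.} 284 (2023).
\bibitem{JWYZ} Y.~Jiao, P.~Wu, J.~Z.~Yang, and P.~Zhang. Error analysis of deep learning. arXiv:2611.23321.
\bibitem{Kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM} 45 (1998).
\bibitem{OSSW} K.~Oko, Y.~Song, T.~Suzuki, and D.~Wu. Learning sum of diverse features: computational hardness and efficient gradient-based training for ridge combinations. arXiv:2406.11828.
\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{SSC} J.~Sirignano, K.~Spiliopoulos, and S.~Cohen. Global convergence of DGM and PINN algorithms for solving nonlinear PDEs. arXiv:2607.24726.
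\bibitem{Sz} B.~Sz\"or\'enyi. Characterizing statistical query learning: simplified notions and proofs. \emph{ALT}, 2009.
\end{thebibliography}

\end{document}
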